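# The Gap-Dependent Minimax Regret of Linear Bandits with Adaptive Arm Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, the gap-dependent minimax regret of linear bandits in which an adaptive adversary offers at most $K$ arms per round. With dimension $d$, horizon $n$, gap $\Delta$ and $\kappa=\min\{K,d\}$, it is
$$\min\Big\{n,\ \kappa^{1/4}\sqrt{dn},\ (\kappa d^2n/\Delta)^{1/3},\ d^2/\Delta\Big\}.$$
A cube-root regime thus separates the square-root and logarithmic regimes, and the logarithmic regime costs $d^2/\Delta$ even with two arms. One algorithm attains the rate without knowing $\Delta$, although it is not computationally efficient. Both bounds extend to sparse parameters. We also answer a question of Jin, Jang and Cesa-Bianchi (2024): when the sparsity is unknown, logarithmic regret cannot benefit from it.

## 1 INTRODUCTION

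Linear bandits are a standard model for recommendation and other repeated decisions with partial feedback (Li et al., 2010). In such systems the options available today often depend on what happened yesterday, for example because a retrieval stage is retrained on recent rewards. The learner then sees a short list of arms that is correlated with the noise in its own data.

Formally, in round $t$ the learner receives a set $\mathcal A_t\subset\mathbb R^d$ of at most $K$ arms, pulls $A_t\in\mathcal A_t$, and observes $Y_t=\langle A_t,\theta^*\rangle+\xi_t$. Its regret is
$$\mathrm{Reg}_n=\sum_{t=1}^n\Big(\max_{a\in\mathcal A_t}\langle a,\theta^*\rangle-\langle A_t,\theta^*\rangle\Big).$$
We ask how small the regret can be when every sub-optimal arm is worse than the best by at least $\Delta$.

If the arm sets are fixed in advance, counting the pulls at each level of SupLinUCB (Auer, 2002; Chu et al., 2011) gives $\tilde O(d/\Delta)$. That analysis fails for adaptive arm sets, where OFUL (Abbasi-Yadkori et al., 2011) gives $\tilde O(d^2/\Delta)$. The quadratic dependence is necessary when the number of arms is unrestricted (see arXiv:2612.09742). To our knowledge, it was open whether it is necessary for small $K$. The same discrepancy between $d$ and $d^2$ appears in selective sampling (Cesa-Bianchi et al., 2009; Dekel et al., 2012).

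The existing evidence points both ways. Adaptive covariates force confidence intervals to widen by $\sqrt d$ (Lattimore, 2023). However, SquareCB (Foster and Rakhlin, 2020) avoids confidence intervals and has regret $\tilde O(\sqrt{Kdn})$, so for $K=2$ adaptivity costs nothing in the worst case. The closest work is Jin (2026), who obtains nearly minimax gap-free bounds for adaptive arm sets, including $\tilde O(d^{3/4}\sqrt n)$ for polynomially large $K\ge d$.

A related question concerns sparsity. If $\theta^*$ is known to have at most $S$ nonzero entries, regret $\tilde O(dS/\Delta)$ is achievable (Abbasi-Yadkori et al., 2012). For unknown $S$, Jin et al. (2024) prove $\tilde O(\max\{d^2,S^2d\}/\Delta)$ and ask whether the gap-dependent bound can benefit from sparsity.

In this paper we settle both questions. Let $\kappa=\min\{K,d\}$ and
$$\Psi=\min\Big\{n,\ \sqrt{\kappa Sn},\ (\kappa dS)^{1/4}\sqrt n,\ \Big(\frac{\kappa dSn}{\Delta}\Big)^{1/3},\ \frac{dS}{\Delta}\Big\},\tag{1}$$
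where $S=d$ means no sparsity assumption.

First, we give an algorithm, LinESC, with regret $\tilde O(\Psi)$ for all $\Delta$ simultaneously. For $K=2$, $S=d$ and $n=d^3/\Delta^2$, OFUL and SquareCB both guarantee $\tilde O(d^2/\Delta)$, while LinESC guarantees $\tilde O(d^{5/3}/\Delta)$.

Second, we prove a matching lower bound. In particular, two adaptively chosen arms force regret $\tilde\Omega(d^2/\Delta)$ once $n\ge d^4/\Delta^2$.

Finally, we show that every algorithm either pays $\Omega(d^2/\Delta)$ on a 1-sparse instance or pays $\Omega(\Delta n/d^2)$ on a dense one.

Table 1 compares these results with earlier ones. We do not claim the gap-free rate for $S=d$ as new.

| Algorithm | Arm sets | Regret, up to logarithms |
|---|---|---|
| SupLinUCB (Chu et al., 2011) | oblivious | $\min\{\sqrt{dn},\ d/\Delta\}$ |
| OFUL (Abbasi-Yadkori et al., 2011) | adaptive | $\min\{d\sqrt n,\ d^2/\Delta\}$ |
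| Abbasi-Yadkori et al. (2012), known $S$ | adaptive | $\min\{\sqrt{dSn},\ dS/\Delta\}$ |
| SquareCB (Foster and Rakhlin, 2020) | adaptive | $\sqrt{Kdn}$ |
| Jin et al. (2024), unknown $S$ | adaptive | $\min\{S\sqrt{dn},\ \max\{d^2,S^2d\}/\Delta\}$ |
| Jin (2026), polynomial $K\ge d$ | adaptive | $d^{3/4}\sqrt n$ |
| LinESC (ours), known $S$ | adaptive | $\Psi$, with a matching lower bound |

*Table 1: Regret bounds for linear bandits with changing arm sets.*

**Organization.** Section 2 defines the model, and Section 3 explains informally where the cube root comes from. Section 4 presents LinESC, Section 5 its guarantee, and Section 6 the lower bounds. All proofs are in the appendix.

## 2 PRELIMINARIES

**Notations.** We write $\|x\|$ for the Euclidean or operator norm, $\|x\|_V^2=x^\top Vx$, and $H^+$ for the pseudo-inverse. The map $\mathrm{clip}$ projects onto $[-1,1]$. The letters $c,C$ denote positive absolute constants that may change between occurrences. We set $L=\log(2dKn)$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $L$.

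**The model.** The adversary chooses a nonempty list $\mathcal A_t$ of at most $K$ arms. It may use $\theta^*$, all past arms and rewards, and private randomness, as in the model of Abbasi-Yadkori et al. (2011). Conditionally on everything that precedes it, including $A_t$, the noise satisfies $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda$. We write $\mu(a)=\langle a,\theta^*\rangle$.

**Assumption 1** (Boundedness and sparsity). Every offered arm has $\|a\|\le1$ and $|\mu(a)|\le1$. Moreover, $\|\theta^*\|\le\sqrt d$ and $\|\theta^*\|_0\le S$, where $1\le S\le d$.

**Assumption 2** (Gap). Almost surely, in every round, each arm is either optimal or has mean at least $\Delta$ below the optimum.

An *instance* consists of a parameter, an adversary and a noise process. We call it *legal* if it satisfies both assumptions. The minimax expected regret over legal instances is denoted by $R^*$.

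## 3 WARMUP: HIDING A GOOD ARM IN THE RESIDUAL

This section is heuristic, and the proofs do not rely on it.

Let $v\sim\mathcal N(0,I_m)$ be part of the parameter, and let $\mathcal N(\hat v,\Sigma)$ be its posterior given the rewards so far. An adaptive adversary can compute $\hat v$. For a vector $u$ of length $s$, it can therefore offer an arm with mean $\langle u,v-\hat v\rangle$, which is linear in $(v,1)$. Transmitting the residual in this way is the idea behind the feedback code of Schalkwijk and Kailath (1966). Here it makes every reward look like pure noise.

Consider two choices of $u$. A *decoy* points along a fresh draw from $\mathcal N(0,\Sigma)$ and has mean of order $s$. A *genuine* arm points along $v-\hat v$ and has mean of order $s\sqrt m$. The two directions have the same conditional law, so past data cannot tell them apart. If $s\asymp\Delta/\sqrt m$, a baseline arm can lie above all decoys and below the genuine arm, with gap $\Delta$ on both sides.

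Split $\mathbb R^d$ into $d/m$ such blocks. Each block supplies one genuine arm among many decoys, and each arm is displayed for $M$ rounds. The learner has three options:

- It can exhaust the posteriors. This takes $m/s^2$ pulls per block and costs $dm/\Delta$ in total.
- It can test every displayed arm with $1/\Delta^2$ pulls, which costs $Kn/(M\Delta)$.
- It can stay with the baseline, which costs $(d/m)M\Delta$.

Choosing $M$ and $m$ to equate the three costs gives $(Kd^2n/\Delta)^{1/3}$.

## 4 LINEAR ELIMINATION WITH SPOT CHECKS (LINESC)

LinESC passes the arm set through levels of accuracy $\varepsilon_l=2^{-l}$, for $1\le l\le l_{\max}=\lceil\log_2n\rceil$, as in Auer (2002). A level pulls an arm whenever its leverage exceeds $\varepsilon_l^2/\beta_l$. Valid confidence intervals would require $\beta_l\gtrsim S$, but we allow much smaller values.

The resulting estimate can be wrong, but $\tilde O(S/\beta_l)$ perceptron steps (Novikoff, 1962) suffice to repair it over the whole horizon. The learner does not know these steps. It therefore keeps one expert for every possible list of them, a device due to Ben-David et al. (2009), and weighs the experts using random spot checks. Sayedi et al. (2010) study a related trade-off between mistakes and abstentions in noiseless prediction.

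**The forecaster.** Let $\mathcal U$ be a $1/(2n)$-net of $\{\theta:\|\theta\|_0\le S,\|\theta\|\le\sqrt d\}$ with $|\mathcal U|\le d^S(1+4n\sqrt d)^S$. Define
$$\hat Y_t=\sum_{\vartheta\in\mathcal U}p_t(\vartheta)\,\mathrm{clip}\langle A_t,\vartheta\rangle,\qquad p_t(\vartheta)\propto\exp\Big(-\tfrac14\sum_{t'<t}\big(Y_{t'}-\mathrm{clip}\langle A_{t'},\vartheta\rangle\big)^2\Big),$$
and let $\rho=1+11\log(en^2|\mathcal U|)\le CSL$. Following Abbasi-Yadkori et al. (2012), we regress on $\hat Y_t$ instead of $Y_t$.

**The experts.** An *instruction* is a triple $(t,i,\pm)\in[n]\times[K]\times\{+,-\}$. For an integer $\beta\ge1$, let $\Pi_\beta$ be the set of lists of at most $\lfloor\rho/\beta\rfloor$ instructions. Then
$$\log|\Pi_\beta|\le\lfloor\rho/\beta\rfloor\log(2Kn+1).$$
Each $\pi\in\Pi_\beta$ keeps a vector $\theta_\pi$, initially zero. For $\beta=0$, let $\Pi_0=\mathcal U$, with $\theta_\pi=\pi$ fixed forever.

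Level $l$ uses the integer $\beta_l\ge0$ that attains
$$\Gamma_l=\min_{\beta}\Big\{\frac{2d\beta\log(1+n)}{\varepsilon_l}+40\sqrt{\kappa n\log|\Pi_\beta|}\Big\}.\tag{2}$$
It keeps its own experts $\Pi_{\beta_l}$, weights $w_\pi$ (initially 1) and matrix $V$ (initially $I/d$). Its other parameters are
$$\gamma_l=\min\Big\{1,\frac{20}{\varepsilon_l}\sqrt{\frac{\kappa\log|\Pi_{\beta_l}|}{n}}\Big\},\qquad\eta_l=\frac{\varepsilon_l}{200\kappa}.$$

**Aggregation.** Given predictions $f_\pi\in[-1,1]^{\mathcal B}$ on a set of arms $\mathcal B$, the level computes a consensus $\hat f\in[-1,1]^{\mathcal B}$ and bets $z_\pi\in\mathbb R^{\mathcal B}$ with $\|z_\pi\|_1\le1$ such that
$$\sum_\pi w_\pi z_\pi=0,\qquad\langle z_\pi,f_\pi-\hat f\rangle\ge2\varepsilon_l\|z_\pi\|_1,\qquad\|z_\pi\|_1=1\ \text{ if }\ \|f_\pi-\hat f\|_\infty>2\varepsilon_l.\tag{3}$$
Experts with equal predictions receive equal bets. Lemma 3 shows that such a choice exists. Choosing a forecast at which the bets cancel is a form of defensive forecasting (Vovk et al., 2005).

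**Algorithm 1: LinESC** (inputs $n,d,K,S$)

In round $t$, set $\mathcal B_1=\mathcal A_t$. For $l=1,\dots,l_{\max}$, using the state of level $l$:

1. **Leverage pull.** If $\beta_l\ge1$ and some $a\in\mathcal B_l$ has $\|a\|_{V^{-1}}^2>\varepsilon_l^2/\beta_l$, pull it. Set $V\leftarrow V+aa^\top$, and then $\theta_\pi\leftarrow\theta_\pi+V^{-1}a(\hat Y_t-\langle a,\theta_\pi\rangle)$ for every $\pi$. End the round.
2. **Instructions.** Each expert executes, in order, its instructions of the form $(t,i,\pm)$. With $a$ the $i$-th arm of $\mathcal B_l$, it sets $\theta_\pi\leftarrow\theta_\pi\pm\varepsilon_lV^{-1}a/\|a\|_{V^{-1}}^2$. The instruction is skipped if that arm is missing or zero.
3. **Consensus.** Set $f_\pi(a)=\mathrm{clip}\langle a,\theta_\pi\rangle$ for $a\in\mathcal B_l$, and compute $\hat f$ and $(z_\pi)$ satisfying (3).
4. **Spot check.** With probability $\gamma_l$, pull $A_t$ from a G-optimal design $q$ on $\mathcal B_l$. Let $H=\sum_aq(a)aa^\top$ and $\hat r(a)=a^\top H^+A_tY_t$, update
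$$w_\pi\leftarrow w_\pi\exp\Big(\eta_l\big(\langle z_\pi,\hat r-\hat f\rangle-\tfrac{\varepsilon_l}{2}\|z_\pi\|_1\big)\Big),$$
and end the round.
5. **Elimination.** Otherwise, set $\mathcal B_{l+1}=\{a\in\mathcal B_l:\hat f(a)\ge\max\hat f-6\varepsilon_l\}$.

If no level ends the round, pull any arm of $\mathcal B_{l_{\max}+1}$.

The design in Step 4 satisfies $a^\top H^+a\le\dim\mathrm{span}(\mathcal B_l)\le\kappa$ for all $a\in\mathcal B_l$, and the range of $H$ is $\mathrm{span}(\mathcal B_l)$ (Kiefer and Wolfowitz, 1960).

## 5 MAIN RESULTS

**Theorem 1** (Upper bound). Let $n\ge2$ and $\Delta\in(0,1]$. Under Assumptions 1 and 2, LinESC satisfies
$$\mathbb E\,\mathrm{Reg}_n\le CL^3\,\Psi.$$

The algorithm does not take $\Delta$ as an input. The first three terms of (1) remain valid without Assumption 2. Combined with Theorem 2 below, the theorem gives the following description of the dense case.

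**Corollary 1** (Three regimes). Let $S=d$. Under the conditions of Theorem 2,
$$R^*=\begin{cases}\tilde\Theta\big(\kappa^{1/4}\sqrt{dn}\big)&\text{if }\sqrt\kappa\,d\le n\le\sqrt\kappa\,d/\Delta^2,\\[2pt]\tilde\Theta\big((\kappa d^2n/\Delta)^{1/3}\big)&\text{if }\sqrt\kappa\,d/\Delta^2\le n\le d^4/(\kappa\Delta^2),\\[2pt]\tilde\Theta\big(d^2/\Delta\big)&\text{if }n\ge d^4/(\kappa\Delta^2).\end{cases}$$

The endpoints of the middle range differ by a factor of at least $d^{3/2}$ for every $K$.

**The key steps of the proof of Theorem 1.** We charge each round to the first level that ends it or produces an inaccurate consensus. A round charged to a level of accuracy $\varepsilon$ costs $O(\varepsilon)$, and it costs nothing if $\varepsilon\ll\Delta$. Up to logarithms, the number of such rounds is at most
$$\underbrace{\frac{d\beta}{\varepsilon^2}}_{\text{leverage pulls}}+\underbrace{\gamma n}_{\text{spot checks}}+\underbrace{\frac{\kappa S}{\beta\gamma\varepsilon^2}}_{\text{inaccurate rounds}}.$$
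The last term is the main one. Some expert is $\varepsilon$-accurate throughout, and its log-weight grows in expectation whenever the consensus is wrong. The total weight does not grow in expectation, because the bets cancel. Optimizing $\gamma$ and $\beta$ gives the cube root.

## 6 GAP-DEPENDENT LOWER BOUNDS

**Theorem 2** (Lower bound). Let $K\ge2$, $\Delta\le1/40$ and $C\log(2dn)\le S\le d\le n$. Then
$$R^*\ge\frac{c\,\Psi}{\sqrt{\log(2dn)}}.$$

The hard instances have a unique optimal arm in every round and Gaussian noise of variance at most one. They satisfy $\|\theta^*\|\le1$ whenever $\Delta\le1/(40\sqrt d)$ and $n\ge d^{5/2}$.

The next theorem shows that logarithmic regret is governed by the largest model that an algorithm must tolerate, however simple the true parameter is.

**Theorem 3** (Unknown sparsity). Under the conditions of Theorem 2, let $1/\Delta\le B\le c\min\{dS/\Delta,\Delta n\}$. Suppose an algorithm has expected regret at most $B$ on every legal instance with $\theta^*=2\Delta e_1$. Then there is a legal instance with $\|\theta^*\|\le1$ on which
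$$\mathbb E\,\mathrm{Reg}_n\ge c\min\{\Delta n,\ \kappa n/B\}.$$

**Corollary 2.** Let $K=2$, $\Delta\le1/40$, $n\ge d^2/\Delta^2$ and $d\ge C\log(2dn)$. Every algorithm has expected regret at least $cd^2/\Delta$ on a 1-sparse instance, or at least $c\Delta n/d^2$ on an instance of unrestricted sparsity. Both instances have gap $\Delta$ and $\|\theta^*\|\le1$.

Consider any algorithm that guarantees regret $\mathrm{poly}(d)\,n^{1-\alpha}$ at all sparsity levels, for some $\alpha>0$. Once $n$ is a large enough polynomial in $d/\Delta$, this guarantee excludes the second alternative. The algorithm must then pay $\Omega(d^2/\Delta)$ on a 1-sparse instance, which OFUL matches up to logarithms without using sparsity. In the adaptive model of Section 2, this answers the question of Jin et al. (2024) negatively.

## 7 CONCLUSION

We have characterized the gap-dependent minimax regret for adaptive arm sets and shown that logarithmic regret cannot adapt to unknown sparsity. Several questions remain. First, LinESC maintains exponentially many experts, and we do not know whether the cube-root rate is attainable in polynomial time. Second, we treat $\log K$ as a logarithmic factor, so our bounds are not tight for exponentially many arms. Finally, our lower bounds use an adversary that observes rewards, and they leave open the case of one that observes only the pulled arms.

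## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.
- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.
- Auer, P. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.
- Cesa-Bianchi, N., Gentile, C., and Orabona, F. Robust bounds for classification via selective sampling. *ICML*, 2009.
- Chu, W., Li, L., Reyzin, L., and Schapire, R. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- Dekel, O., Gentile, C., and Sridharan, K. Selective sampling and active learning from single and multiple teachers. *JMLR*, 2012.
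- Foster, D. and Rakhlin, A. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*, 2020.
- Jin, T. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
- Jin, T., Jang, K., and Cesa-Bianchi, N. Sparsity-agnostic linear bandits with adaptive adversaries. arXiv:2406.01192, 2024.
- Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- Lattimore, T. A lower bound for linear and kernel regression with adaptive covariates. *COLT*, 2023.
- Li, L., Chu, W., Langford, J., and Schapire, R. A contextual-bandit approach to personalized news article recommendation. *WWW*, 2010.
- *Linear contextual bandits with quasi-optimism.* arXiv:2612.09742, 2026.
- Novikoff, A. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
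- Sayedi, A., Zadimoghaddam, M., and Blum, A. Trading off mistakes and don't-know predictions. *NeurIPS*, 2010.
- Schalkwijk, J. and Kailath, T. A coding scheme for additive noise channels with feedback, I. *IEEE Transactions on Information Theory*, 1966.
- Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. *AISTATS*, 2005.

# Appendix

## A NOTATIONS

When a level is fixed, we drop the subscript $l$ and write $\Pi=\Pi_{\beta_l}$. The level *predicts* in round $t$ if it reaches Step 2. It *errs* if it predicts and $\max_{a\in\mathcal B_l}|\hat f(a)-\mu(a)|>3\varepsilon$. Both events are determined before the coin in its Step 4 is tossed.

## B PROOFS

### B.1 The regret lemma

**Lemma 1** (Regret bound). Under Assumptions 1 and 2,
$$\mathbb E\,\mathrm{Reg}_n\le12+24\sum_{l:\,24\varepsilon_l\ge\Delta}\min\{\varepsilon_ln,\ \Gamma_l+1\}.$$
Without Assumption 2, the bound holds with the sum taken over all levels.

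*Proof.* Suppose $\mathcal B_l$ contains an optimal arm and level $l$ reaches Step 5 without erring. Then $\mathcal B_{l+1}$ retains that arm and contains only arms of gap at most $12\varepsilon_l=24\varepsilon_{l+1}$. All gaps in $\mathcal B_1$ are at most $2\le24\varepsilon_1$.

Charge each round to the first level that errs or ends the round. By induction, a round charged to level $l$ has regret at most $24\varepsilon_l$. By Assumption 2, it has zero regret if $24\varepsilon_l<\Delta$. An uncharged round has regret at most $12/n$. It remains to show that $\varepsilon$ times the expected number of rounds charged to a level is at most $\Gamma+1$.

If $\gamma=1$, then $\varepsilon n\le20\sqrt{\kappa n\log|\Pi|}$ and we are done. Assume $\gamma<1$.

*Leverage pulls.* There are none if $\beta=0$. Otherwise, each raises $\log\det V$ by at least $\log(1+\varepsilon^2/\beta)\ge\varepsilon^2/(2\beta)$. Since $\mathrm{tr}\,V\le1+n$, the total increase is at most $d\log(1+n)$. So there are at most $2d\beta\log(1+n)/\varepsilon^2$ leverage pulls.

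*Spot checks.* Their expected number is at most $\gamma n=20\sqrt{\kappa n\log|\Pi|}/\varepsilon$.

*An accurate expert.* We define an expert called the teacher. If $\beta=0$, it is a net point within $1/(2n)\le\varepsilon$ of $\theta^*$, and we set $\tau=\infty$.

If $\beta\ge1$, we build the teacher's list as the rounds unfold. Let $\theta^\circ$ be its vector. Whenever the level predicts, and for as long as some $a\in\mathcal B_l$ has $|\langle a,\theta^*-\theta^\circ\rangle|>\varepsilon$, append and execute the instruction for $a$ with the sign of $\langle a,\theta^*-\theta^\circ\rangle$. Let $\tau$ be the first round in which the list would exceed $\lfloor\rho/\beta\rfloor$ entries.

Consider the potential $\Phi=\|\theta^*-\theta^\circ\|_V^2$, which is initially at most 1. Since Step 1 did not apply, an instruction changes $\Phi$ by
$$\frac{\varepsilon^2-2\varepsilon|\langle a,\theta^*-\theta^\circ\rangle|}{\|a\|_{V^{-1}}^2}<-\frac{\varepsilon^2}{\|a\|_{V^{-1}}^2}\le-\beta.$$
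A leverage pull moves $\theta^\circ$ to the minimizer of the nonnegative quadratic
$$\theta\mapsto\|\theta-\theta^\circ\|_V^2+(\hat Y_t-\langle A_t,\theta\rangle)^2,$$
whose matrix is $V+A_tA_t^\top$. Evaluating the quadratic at $\theta^*$ shows that $\Phi$ increases by at most $(\hat Y_t-\mu(A_t))^2$. On the event of Lemma 2, there are therefore at most $\rho/\beta$ instructions. Hence $\mathbb P(\tau\le n)\le1/n$.

In every predicting round $t<\tau$, the teacher's prediction satisfies $\|f^\circ-\mu\|_\infty\le\varepsilon$ on $\mathcal B_l$. The event $\{t<\tau\}$, the prediction $f^\circ$ and the bet $z_t^\circ$ are all determined before the coin of round $t$.

Appending an instruction for round $t$ does not alter earlier predictions, and equal predictions receive equal updates. So the product $w^\circ$ of the teacher's update factors over the rounds $t<\tau$ is the weight of an actual member of $\Pi$ after those rounds.

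*Errors.* Set $z_t^\circ=0$ when the level does not predict. If the level errs at $t<\tau$, then $\|f^\circ-\hat f\|_\infty>2\varepsilon$, so $\|z_t^\circ\|_1=1$ by (3). If $|\Pi|=1$, then (3) forces $z_t^\circ=0$, and there are no errors before $\tau$.

Otherwise $\gamma>0$. Let $W=\sum_\pi w_\pi$. By Lemma 4 and (3), the expected value of $W$ after a spot check is at most
$$\sum_\pi w_\pi\big(1+\eta\langle z_\pi,\mu-\hat f\rangle\big)=W.$$
Thus $W$, frozen from round $\tau$ on, is a supermartingale. Jensen's inequality gives $\mathbb E\log w^\circ\le\log|\Pi|$.

Accuracy and (3) give $\langle z_t^\circ,\mu-\hat f\rangle\ge\varepsilon\|z_t^\circ\|_1$. Since $\hat r$ is unbiased, a spot check raises $\log w^\circ$ in expectation by at least
$$\frac{\eta\varepsilon}{2}\|z_t^\circ\|_1=\frac{\varepsilon^2}{400\kappa}\|z_t^\circ\|_1.$$
A predicting round is a spot check with probability $\gamma$. Therefore
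$$\mathbb E[\#\text{errors}]\le\mathbb E\sum_{t<\tau}\|z_t^\circ\|_1+n\,\mathbb P(\tau\le n)\le\frac{400\kappa\log|\Pi|}{\gamma\varepsilon^2}+1=\frac{20\sqrt{\kappa n\log|\Pi|}}{\varepsilon}+1.$$
Adding the three counts and multiplying by $\varepsilon$ gives at most $\Gamma+1$. ∎

### B.2 Proof of Theorem 1

Define
$$\phi(\varepsilon)=\min\Big\{\sqrt{\kappa Sn},\ (\kappa dSn/\varepsilon)^{1/3},\ dS/\varepsilon\Big\},\qquad b(\varepsilon)=(\kappa Sn\varepsilon^2/d^2)^{1/3},$$
so that
$$db/\varepsilon=\sqrt{\kappa Sn/b}=(\kappa dSn/\varepsilon)^{1/3}.\tag{4}$$

We bound (2) with three choices of $\beta$:

- The choice $\beta=0$ gives $\Gamma\le C\sqrt{\kappa SnL}$.
- The choice $\beta=\lfloor\rho\rfloor+1$ has $|\Pi_\beta|=1$ and gives $\Gamma\le CL^2dS/\varepsilon$.
- Any $\beta\ge1$ gives $\Gamma\le CL\big(d\beta/\varepsilon+\sqrt{\kappa Sn/\beta}\big)$. If $b\ge1$, then $\beta=\lceil b\rceil$ gives $\Gamma\le CL(\kappa dSn/\varepsilon)^{1/3}$.

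If $b<1$, then by (4) the middle term of $\phi$ exceeds the first. In all cases, $\Gamma_l\le CL^2\phi(\varepsilon_l)$.

For $\Delta/24\le\varepsilon\le1$, the quantity $\min\{\varepsilon n,\phi(\varepsilon)\}$ is at most $n$ and at most $24\phi(\Delta)$. Taking a weighted geometric mean, it is also at most
$$(\varepsilon n)^{1/4}(\kappa dSn/\varepsilon)^{1/4}=(\kappa dS)^{1/4}\sqrt n.$$
Hence it is at most $24\Psi$. Since $\Psi\ge1$ and $l_{\max}\le CL$, Lemma 1 proves the theorem. ∎

### B.3 Proofs of the corollaries

For Corollary 1, set $S=d$ in Theorems 1 and 2 and compare the terms of (1).

For Corollary 2, apply Theorem 3 with $S=d$ and $B=cd^2/\Delta$. This value is admissible because $d$ exceeds a large constant and $n\ge d^2/\Delta^2$. ∎

## C LEMMATA

**Lemma 2.** With probability at least $1-1/n$, we have $D:=\sum_{t=1}^n(\hat Y_t-\mu(A_t))^2\le\rho-1$.

*Proof.* This is the standard exponential-weights argument. Let $x_t(\vartheta)=\mathrm{clip}\langle A_t,\vartheta\rangle-\mu(A_t)\in[-2,2]$ and
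$$Z_t=\frac1{|\mathcal U|}\sum_\vartheta\exp\sum_{t'\le t}\Big(\tfrac12\xi_{t'}x_{t'}(\vartheta)-\tfrac14x_{t'}(\vartheta)^2\Big).$$
We use sub-Gaussianity, the bound $e^{-x^2/8}\le1-x^2/11$ on $[-2,2]$, and Jensen's inequality. Conditionally on the past and $A_t$, they give
$$\mathbb E[Z_t/Z_{t-1}]\le\sum_\vartheta p_t(\vartheta)e^{-x_t(\vartheta)^2/8}\le e^{-(\hat Y_t-\mu(A_t))^2/11}.$$
So $\mathbb E[Z_ne^{D/11}]\le1$.

The net point nearest to $\theta^*$ has $|x_t|\le1/(2n)$. Keeping only its term gives $\mathbb E[1/Z_n]\le|\mathcal U|e^{3/(32n)}\le e|\mathcal U|$. By Cauchy–Schwarz, $\mathbb Ee^{D/22}\le\sqrt{e|\mathcal U|}$. Markov's inequality completes the proof. ∎

**Lemma 3.** A consensus and bets satisfying (3) exist, with equal bets for equal predictions.

*Proof.* Merge experts with equal predictions by adding their weights. Let
$$\ell(x)=(\|x\|_\infty-2\varepsilon)_+=\max_{\|z\|_1\le1}\big\{\langle z,x\rangle-2\varepsilon\|z\|_1\big\}.$$
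The convex function $f\mapsto\sum_\pi w_\pi\ell(f_\pi-f)$ does not increase when $f$ is clipped, so it has a global minimizer $\hat f\in[-1,1]^{\mathcal B}$. Optimality gives $z_\pi\in\partial\ell(f_\pi-\hat f)$ with $\sum_\pi w_\pi z_\pi=0$.

The subgradients of $\ell$ are exactly the maximizers in the display. The second property in (3) thus follows from $\ell\ge0$. By homogeneity, a positive maximum is attained only at $\|z\|_1=1$, which is the third property. ∎

**Lemma 4.** In a spot check, fix $z$ with $\zeta=\|z\|_1\le1$ and let $X=\langle z,\hat r-\hat f\rangle$. Then
$$\mathbb EX=\langle z,\mu-\hat f\rangle\qquad\text{and}\qquad\mathbb Ee^{\eta(X-\varepsilon\zeta/2)}\le1+\eta\,\mathbb EX.$$

*Proof.* We have $\mathbb E\hat r(a)=a^\top H^+H\theta^*=\mu(a)$, which gives the first claim.

Let $U=\sum_az(a)\,a^\top H^+A_t$. The design property gives $|U|\le\kappa\zeta$ and $\mathbb EU^2\le\kappa\zeta^2$. With $y=2+|\xi_t|$, we have $|X|\le(|U|+\zeta)y$ and $|\eta X|\le y/4$. Since $y^2\le e^{3y/4}$,
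$$\mathbb E[y^2e^{y/4}\mid A_t]\le2e^{5/2}\le25.$$
Now use $e^x\le1+x+\frac12x^2e^{|x|}$, $\mathbb E(|U|+\zeta)^2\le4\kappa\zeta^2$ and $|\eta\,\mathbb EX|\le\frac12$ to get
$$\mathbb Ee^{\eta X}\le1+\eta\,\mathbb EX+50\eta^2\kappa\zeta\le(1+\eta\,\mathbb EX)\,e^{100\eta^2\kappa\zeta}.$$
Finally, $100\eta^2\kappa=\eta\varepsilon/2$. ∎

## D LOWER BOUND ARGUMENTS

Fix an algorithm and a sufficiently large absolute constant $C_1$.

### D.1 The construction

Take positive integers $m,k,F,M,N$ with $8mk\le S$ and $kFM\le n$. Set
$$J=\Big\lfloor\frac{d-1}{m+1}\Big\rfloor,\qquad r=\min\{K-1,\lfloor d/8\rfloor\},\qquad Q=Fr,\qquad s=\frac{8\Delta}{\sqrt m}.$$
Then $J\ge d/(4m)\ge2k$ and $\kappa/16\le r\le mJ/2$. We require
$$m\ge C_1\log(2dn),\qquad Q\ge C_1\big(\Delta^2N+N/M\big),\qquad C_1kN\Delta^2\le dm.\tag{5}$$
In particular, $s\le\Delta/2$.

**Coordinates and time.** The baseline arm $e_1$ is always offered, and $\theta_1^*=2\Delta$. Among the other coordinates, fix $J$ disjoint *blocks*, each identified with $\mathbb R^m\times\mathbb R$.

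Time is divided into $k$ *stages*, each consisting of $F$ *epochs* of $M$ rounds. Any remaining rounds offer only the baseline. Each epoch has $r$ *slots*. The $Q$ slots of a stage are numbered consecutively, epoch by epoch.

**Plans.** A *plan* is a sequence $(\sigma_h,i_h)_{h\le k}$, which determines blocks $j_1,\dots,j_k$ recursively. In stage $h$, the $J_h=J-h+1\ge J/2$ blocks other than $j_1,\dots,j_{h-1}$ are *live*. Slot $i$ belongs to live block number $(i+\sigma_h)\bmod J_h$.

Slot $i_h$ is *genuine*, its epoch is *critical*, and its block is $j_h$. All other slots are *decoys*. Slots that share an epoch and a block form a *group*, which has at most $\lceil r/J_h\rceil\le m$ members.

Draw independent vectors $v_h\sim\mathcal N(0,I_m)$. Let $\theta^*$ equal $(2sv_h,20\Delta)$ on block $j_h$, which we call *planted*, and zero on all remaining coordinates.

**Arms.** Every block $j$, planted or not, keeps a pair $(\hat v_j,\Sigma_j)$, initially $(0,I)$. A stage is *open* until one of the rules below closes it.

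At the start of each epoch of an open stage, every decoy $i$ in block $j$ independently draws $g_i\sim\mathcal N(0,\Sigma_j)$. The genuine slot uses $g_i=v_h-\hat v_{j_h}$. Put $u_i=sg_i/\|g_i\|$. In each round of the epoch, slot $i$ offers the vector
$$\Big(\frac{u_i}{2s},\ -\frac{\langle u_i,\hat v_j\rangle}{20\Delta}\Big)$$
on its block $j$, using the current value of $\hat v_j$. The mean of this arm is $\langle u_i,v_{h'}-\hat v_j\rangle$ if $j=j_{h'}$ for some $h'$, and zero otherwise.

**Rewards.** If the pulled slot lies in a planted block whose critical epoch has not begun, the noise is $\mathcal N(0,1-u_i^\top\Sigma_ju_i)$. In every other case it is $\mathcal N(0,1)$. After a pull of slot $i$ with reward $Y$, update
$$\hat v_j\leftarrow\hat v_j+\Sigma_ju_iY,\qquad\Sigma_j\leftarrow\Sigma_j-\Sigma_ju_iu_i^\top\Sigma_j.\tag{6}$$
Since $s<1$, we always have $0\prec\Sigma_j\preceq I$.

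**Closing a stage.** Let $\delta$ be the change in $\hat v_{j_h}$ since the critical epoch began. Stage $h$ closes, and offers only the baseline for its remaining rounds, as soon as one of the following happens:

- Slots have been pulled $N$ times during the stage. We call this reaching the *cap*.
- The critical epoch ends.
- At the start of a round of the critical epoch, $\|g_{i_h}\|<\sqrt m/2$ or $\|\delta\|>1$. We call this *failure*.

### D.2 Lemmata

The *transcript* consists of the vectors $g_i$, the pulls and the rewards. Together with the plan, it determines all offered arms and closing times.

**Lemma 5** (Exact hiding). Conditionally on the preceding transcript:

1. The vectors $g_i$ of an epoch, including a genuine one, are independent with laws $\mathcal N(0,\Sigma_j)$.
2. A pull of slot $i$ returns $\mathcal N(0,1)$, unless $i$ is in the group of the genuine slot $i_h$. In that case it returns $\mathcal N(\langle u_i,g_{i_h}-\delta\rangle,1)$.

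In particular, the law of the transcript through stage $h$ depends only on the first $h$ pairs of the plan.

*Proof.* We maintain the following invariant. Given the transcript, the vectors $v_h$ whose critical epochs have not begun are independent, with laws $\mathcal N(\hat v_{j_h},\Sigma_{j_h})$.

Decoy vectors and the learner's choices carry no further information about these vectors. A pull of slot $i$ in such a block returns a Gaussian $Y$ with mean zero, variance one and covariance $\Sigma_{j_h}u_i$ with $v_h$. So (6) is exactly Gaussian conditioning, and the invariant is preserved.

When the critical epoch begins, the invariant gives $g_{i_h}\sim\mathcal N(0,\Sigma_{j_h})$. During that epoch, $v_h-\hat v_{j_h}=g_{i_h}-\delta$. Once the stage closes, block $j_h$ is never offered again. ∎

**Lemma 6** (Legality). For every plan there is an event $\mathcal R$ with $\mathbb P(\mathcal R)\ge7/8$ on which all of the following hold:

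- Every offered arm has norm at most one, and $\|\theta^*\|\le40\Delta\sqrt k$.
- Every offered decoy has mean in $[-\Delta,\Delta]$.
- Every offered genuine arm has mean in $[3\Delta,33\Delta]$.

Moreover, some legal instance with $\|\theta^*\|\le40\Delta\sqrt k$ has expected regret at least $\mathbb E[\mathrm{Reg}_n\mathbf 1_{\mathcal R}]$.

*Proof.* Let $\mathcal R$ be the event that the following four conditions hold:

1. $\|v_h\|\le2\sqrt m$ for all $h$.
2. $\|\hat v_j\|\le2\sqrt m$ for every block, up to the start of its critical epoch if it has one.
3. Every decoy offered from a planted block before its critical epoch has mean in $[-\Delta/2,\Delta/2]$.
4. $|\langle u_i,g_{i_h}\rangle|\le\Delta/2$ for every decoy $i$ in the group of a genuine slot $i_h$.

For condition 1, we have $\mathbb Ee^{\|v_h\|^2/4}=2^{m/2}$, so each $v_h$ violates it with probability at most $e^{-m/2}$.

For condition 2, Lemma 5 shows that during the stated period $\hat v_j$ is a martingale with conditionally Gaussian increments and total conditional covariance $I-\Sigma_j\preceq I$. Hence $\mathbb Ee^{\langle x,\hat v_j\rangle}\le e^{\|x\|^2/2}$ for all $x$. Averaging over $x\sim\mathcal N(0,I/2)$ gives $\mathbb Ee^{\|\hat v_j\|^2/4}\le2^{m/2}$. By Doob's inequality, each block violates the condition with probability at most $e^{-m/2}$.

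Conditions 3 and 4 concern at most $dn$ quantities, each conditionally a centered Gaussian of variance at most $s^2$. Each violates its bound with probability at most $2e^{-m/512}$. A union bound and (5) give $\mathbb P(\mathcal R)\ge7/8$.

On $\mathcal R$, use $\|\delta\|\le1$ and $s\le\Delta/2$. Decoy means are at most $\Delta/2+s\le\Delta$ in absolute value. A genuine mean is within $s$ of $s\|g_{i_h}\|\in[4\Delta,32\Delta]$. Also, $|\langle u_i,\hat v_j\rangle|\le17\Delta$, so squared arm norms are at most $\frac14+(\frac{17}{20})^2<1$. Finally,
$$\|\theta^*\|^2\le(4+1424k)\Delta^2\le1600k\Delta^2,\qquad\|\theta^*\|_0\le1+k(m+1)\le S.$$

For each value of $(v_h)$ satisfying condition 1, modify the adversary so that it offers only the baseline from the first round whose arm set would violate Assumption 1 or 2. This instance is legal and agrees with the construction on $\mathcal R$. Regret is nonnegative, so averaging over $(v_h)$ proves the last claim. ∎

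Now fix the first $h-1$ pairs of a plan. We compare three laws:

- $\mathbb P_{\sigma,i}$ is the law of the transcript until stage $h$ closes, when $(\sigma_h,i_h)=(\sigma,i)$.
- $\mathbb P^0_\sigma$ is the reference law. The earlier stages are unchanged. Stage $h$ uses shift $\sigma$, contains only decoys, returns $\mathcal N(0,1)$ on every slot pull, and closes early only at the cap.
- $\mathbb P^0_{\sigma,i}$ is the law of the reference transcript, truncated when the closing rules for $i_h=i$ would apply.

Let $\mathcal G_h$ be the event that stage $h$ does not fail and that its genuine slot is pulled at most $M/2$ times.

**Lemma 7** (A neglected slot). There is a pair $(\sigma,i)$ with
$$\mathrm{TV}(\mathbb P^0_{\sigma,i},\mathbb P_{\sigma,i})+\mathbb P^0_{\sigma,i}(\mathcal G_h^c)\le1/4.$$

*Proof.* We bound four terms on average over uniform $\sigma\in[J_h]$ and $i\in[Q]$. All expectations are under $\mathbb P^0_\sigma$.

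*Total variation.* By Lemma 5, the two laws differ only in the means of pulls from the group of $i$, and $\|\delta\|\le1$ at each such pull. Writing $u_{(t)}$ for the vector of the slot pulled in round $t$, the chain rule gives
$$\mathrm{KL}(\mathbb P^0_{\sigma,i}\,\|\,\mathbb P_{\sigma,i})\le\mathbb E\sum_{t:\ \text{pull in the group of }i}\big(\langle u_{(t)},g_i\rangle^2+s^2\big).$$
For each group, let $G$ be the matrix whose columns are its vectors $g_i$. There are at most $N$ slot pulls, so summing over $i$ gives at most $Ns^2\big(\mathbb E\max_G\|G\|^2+m\big)$.

Conditionally on the past, $G=\Sigma_j^{1/2}Z$, where $Z$ is a standard Gaussian matrix with $m$ rows and at most $m$ columns. Such a matrix satisfies $\mathbb P(\|Z\|>2\sqrt m+x)\le e^{-x^2/2}$ for $x\ge0$ (Davidson and Szarek, 2001). Integrating this tail from $x=\sqrt m$ gives
$$\mathbb E\max_G\|G\|^2\le9m+6Qe^{-m/2}\le10m.$$
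The average divergence is therefore at most $704\Delta^2N/Q$. By the inequalities of Pinsker and Jensen, the average total variation is at most $\sqrt{352\Delta^2N/Q}$.

*Many pulls.* By Markov's inequality, slot $i$ is pulled more than $M/2$ times with average probability at most $2N/(QM)$.

*Large drift.* Let $P_i$ be the number of pulls in the group of $i$, so that $\sum_iP_i\le mN$. Under the reference law, $\delta$ is a martingale with $\mathbb E\|\delta\|^2\le s^2\,\mathbb EP_i$. By Doob's inequality, $\|\delta\|$ exceeds one with average probability at most $s^2mN/Q=64\Delta^2N/Q$.

*Short vector.* Let $T_i$ count the pulls in the block $j$ of slot $i$ before its epoch.

The earlier stages contain at most $(h-1)N$ slot pulls, and their law does not depend on $\sigma$. For fixed $i$, the block is uniform among the live ones. In the current stage, each pull is counted for at most $\lceil Q/J_h\rceil$ slots. So the average of $\mathbb ET_i$ is at most
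$$kN/J_h+N/Q\le8kNm/d+N/Q.$$
Each pull lowers $\mathrm{tr}\,\Sigma_j$ by at most $s^2$. By Markov's inequality, the trace is below $m/2$ when $g_i$ is drawn with average probability at most
$$\frac{1024\,kN\Delta^2}{dm}+\frac{128\,\Delta^2N}{Q}.$$
If the trace is at least $m/2$, then $\|g_i\|^2$ has mean at least $m/2$ and variance at most $2m$. By Chebyshev's inequality, it is below $m/4$ with probability at most $32/m$.

By (5), the sum of all these bounds is $O(C_1^{-1/2})$, which is at most $1/4$ for large $C_1$. Some pair does at least as well as the average. ∎

### D.3 Proof of Theorem 2

**Step 1: a bound for each block size.** Let $m_0=\lceil C_1\log(2dn)\rceil$, and take any integer $m\in[m_0,S/8]$. With $c_1=1/(4C_1)$, set
$$k=\Big\lfloor\frac S{8m}\Big\rfloor,\qquad N=M=\Big\lfloor\min\Big\{\frac{c_1n}k,\ \frac1\Delta\sqrt{\frac{c_1rn}k},\ \frac{c_1dm}{k\Delta^2}\Big\}\Big\rfloor,\qquad F=\Big\lfloor\frac n{kM}\Big\rfloor.$$
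Since $n/k\ge d/k\ge8m$, we have $M\ge1$. Moreover,
$$Q\ge\frac{rn}{2kM}\ge2C_1\max\{1,\Delta^2M\},$$
so (5) holds.

Choose the plan stage by stage using Lemma 7. By Lemma 5, later choices do not change the law of earlier stages. Under the complete plan, $\mathbb P(\mathcal G_h)\ge3/4$ for every $h$.

On $\mathcal G_h\cap\mathcal R$, stage $h$ has regret at least $M\Delta/2$. Indeed, if the stage reaches the cap, at least $M/2$ pulls went to decoys. Otherwise the genuine arm was offered for $M$ rounds and was missed in at least $M/2$ of them.

Since $\mathbb P(\mathcal G_h\cap\mathcal R)\ge5/8$ and $k\ge S/(16m)$, Lemma 6 gives a legal instance with
$$\mathbb E\,\mathrm{Reg}_n\ge\tfrac5{16}kM\Delta\ge c\min\Big\{\Delta n,\ \sqrt{\kappa Sn/m},\ dm/\Delta\Big\}.\tag{7}$$

**Step 2: the block size.** Take the admissible $m$ nearest to $b=b(\Delta)$. By (4), the smaller of the last two terms in (7) is at least:

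- $c(\kappa dSn/\Delta)^{1/3}$, if $m_0\le b\le S/8$;
- $c\,dS/\Delta$, if $b>S/8$;
- $\sqrt{\kappa Sn/m_0}$, if $b<m_0$.

In all cases, $R^*\ge c\min\{\Delta n,\phi(\Delta)\}/\sqrt{m_0}$.

**Step 3: the gap.** An instance with a larger gap also satisfies Assumption 2. We may therefore run Steps 1 and 2 with $\Delta'=\max\{\Delta,\Psi/(40n)\}\le1/40$ in place of $\Delta$. Clearly $\Delta'n\ge\Psi/40$.

We also have $\phi(\Delta')\ge\Psi$. This is immediate if $\Delta'=\Delta$. Otherwise $\Delta'\le\Psi/n$, and the claim follows from $\Psi^4\le\kappa dSn^2$ and $\Psi^2\le\kappa Sn\le dSn$. This proves the theorem.

The remark on the norm after Theorem 2 follows from $\|\theta^*\|\le40\Delta'\sqrt d$ and $\Psi\le d^{3/4}\sqrt n$. ∎

### D.4 Proof of Theorem 3

Set
$$k=1,\qquad m=\lfloor S/8\rfloor,\qquad N=\lceil8B/\Delta\rceil,\qquad F=\lceil2C_1\Delta^2N/r\rceil,\qquad M=\lfloor n/F\rfloor.$$
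We have $N\le9B/\Delta$ and $Q\ge2C_1\Delta^2N$. For small $c$, the condition $B\le c\Delta n$ gives $F\le n$ and $QM\ge rn/2\ge2C_1N$. The condition $B\le cdS/\Delta$ gives $C_1N\Delta^2\le dm$. So (5) holds. Take $(\sigma,i)$ from Lemma 7.

Since there is only one stage, the reference law $\mathbb P^0_\sigma$ is generated by the parameter $2\Delta e_1$ with standard Gaussian noise. Under this parameter every slot has gap $2\Delta$. All arms have norm at most one as long as condition 2 in the proof of Lemma 6 holds, and the same argument shows that it fails with probability at most $1/8$.

Switching to the baseline before any violation gives a legal instance. The hypothesis on the algorithm then implies
$$B\ge N\Delta\big(\mathbb P^0_\sigma(\text{cap})-\tfrac18\big),$$
so $\mathbb P^0_\sigma(\text{cap})\le1/4$.

By Lemma 7, under the plan $(\sigma,i)$, with probability at least $1/2$ the event $\mathcal G_1$ holds and the cap is not reached. With probability at least $3/8$, the event $\mathcal R$ holds as well. In that case the genuine arm is offered for $M$ rounds and missed in at least half of them.

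Lemma 6 now gives a legal instance with $\|\theta^*\|\le40\Delta\le1$ and
$$\mathbb E\,\mathrm{Reg}_n\ge\tfrac3{16}M\Delta\ge\frac{c\,\Delta n}F\ge c\min\Big\{\Delta n,\ \frac{\kappa n}B\Big\}.\qquad∎$$
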